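\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\FW}{\mathrm{FWER}_{\mathcal{F}_1}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On Exact Control of Directional Errors under Independence,
with an Extension to Known Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns familywise error control when each of $n$ parameters may be
declared positive or non-positive. For independent test statistics, Guo and
Romano (2015) established control at level $\alpha$ for the stepdown procedure
with critical values $\alpha/(n-i+1+\alpha)$. Under a weaker assumption, we find
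the exact worst-case error rate of every monotone procedure based on two-sided
$p$-values. It lies between $\gamma/2$ and $\gamma(1+\gamma)/2$, where $\gamma$ is
the usual familywise size, so every such procedure may be run at nearly
$2\alpha$. We obtain a stepdown procedure that has error rate exactly $\alpha$,
has larger critical values than that of Guo and Romano at every step, and admits
no uniform improvement. The Hochberg and Hommel procedures are also calibrated
exactly. Finally, the Guo--Romano procedure is extended, with finite-sample
control, to normal and $t$ statistics with any known correlation matrix.
\end{abstract}

\section{Introduction}

The problem studied here is that of deciding the signs of $n$ real parameters
$\theta_1,\ldots,\theta_n$ from test statistics $T_1,\ldots,T_n$. For each $i$ one
may declare $\theta_i>0$, declare $\theta_i\le0$, or say nothing. This amounts to
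testing the family $\mathcal{F}_1$ of $2n$ hypotheses
\begin{equation}\label{eq:family}
H_{i1}:\theta_i\le0,\qquad H_{i2}:\theta_i>0,\qquad i=1,\ldots,n .
\end{equation}
The familywise error rate $\FW$ is the probability of at least one false
declaration. If no $\theta_i$ is exactly zero, as Jones and Tukey (2000) argue one
should assume, it is the probability of a directional (type 3) error, and it
equals the mixed directional familywise error rate (mdFWER), which counts both
type 1 and type 3 errors.

Most earlier work starts from a level $\alpha$ procedure for the two-sided
hypotheses $\theta_i=0$ and shows that signs can be added to its rejections.
Under independence and conditions on the marginal distributions, this was done by
Shaffer (1980) for the Holm procedure, by Liu (1997) for stepup procedures, and by
Finner (1999) for a large class of closed procedures. Heller and Solari (2024)
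obtained the result for closed testing under a weaker marginal condition, by
conditioning on the observed signs. In all these results the level of the
two-sided procedure stays at $\alpha$.

For $\mathcal{F}_1$ one can hope for critical values twice as large, since only
$n$ of the $2n$ hypotheses are true. Bauer, Hackl, Hommel and Sonnemann (1986)
noted this for the Bonferroni procedure. Bohrer and Schervish (1980) and Hochberg
and Posner (1986) studied locally optimal sign rules, with explicit solutions for
two independent normal means. For general $n$, the main result of Guo and Romano
(2015, Theorem 2) is that, under independence and assumptions A.1--A.2 below,
$\FW\le\alpha$ for the stepdown procedure that compares one-sided $p$-values with
\begin{equation}\label{eq:GR}
b_k=\frac{\alpha}{k+\alpha}
\end{equation}
when $k$ parameters remain undecided. We call this the GR procedure. They also
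showed that Holm's constants $\alpha/k$ can fail. Heller and Solari (2024) later
used partitioning on $\mathcal{F}_1$ to sharpen their bounds on the number of
positive parameters, but as far as we know the constants (\ref{eq:GR}) have not
been improved. For the false discovery rate, a gain of a factor of two is known
for the Benjamini--Hochberg procedure (Benjamini and Yekutieli, 2005; Guo and
Romano, 2015, Theorem 5).

Section 2 fixes the notation and weakens A.1--A.2. Theorems 1--3 treat
independent statistics. Theorem 1 gives the worst-case $\FW$ of an arbitrary
monotone procedure, and shows that the factor of two is available to all of them,
up to a term of order $\alpha^2$. For instance, any monotone closed procedure run
at level $0.0916$ has $\FW\le0.05$. Theorem 2 replaces $b_k$ by the strictly larger
root $c_k$ of
\begin{equation}\label{eq:root}
(1-2c)^k=(1-\alpha)(1-c)^k+\alpha(-c)^k,\qquad 0<c<1/2,
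\end{equation}
and shows that no procedure of any form improves uniformly on the result.
Theorem 3 gives the exact level for the Hochberg and Hommel procedures. Theorem 4
removes independence. It provides a procedure that is valid for every known
correlation matrix and reduces to the GR procedure for independent statistics.

\section{Preliminaries}

Throughout, $0<\alpha<1/2$ and $[n]=\{1,\ldots,n\}$.

\subsection{Notation}

Let $F_{i,0}$ be the continuous reference distribution of $T_i$ for $\theta_i=0$.
The $p$-values for $H_{i1}$ and $H_{i2}$ are $p_i=1-F_{i,0}(T_i)$ and $1-p_i$. Write
$P_i$ for the one that belongs to the true hypothesis of the pair, and $G_i$ for
its distribution function. The two-sided $p$-value is
$$\check P_i=2\min(p_i,1-p_i)=2\min(P_i,1-P_i).$$
Given critical values $\alpha_1\le\cdots\le\alpha_n$, a stepdown procedure compares
the $i$th smallest $p$-value with $\alpha_i$ for $i=1,2,\ldots$, and rejects until
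one exceeds its critical value. A stepup procedure rejects up to the last ordered
$p$-value that does not exceed its critical value.

\subsection{Formulation}

A two-sided procedure is a measurable map $\cR$ from $[0,1]^n$ to subsets of
$[n]$, where $\cR(\check P)$ is the set of rejected indices. It is \emph{monotone}
if $\cR(x)\supseteq\cR(y)$ whenever $x\le y$ coordinatewise. All stepdown and
stepup procedures are monotone. So is every closed procedure whose local tests are
monotone, for example those built from Simes, Fisher or weighted Bonferroni tests.
No symmetry in the indices is required.

Let $U_1,\ldots,U_n$ be independent $U(0,1)$ variables. For $I\subseteq[n]$, let
$U^I$ have $i$th coordinate $U_i$ if $i\in I$ and $0$ otherwise, and put
\begin{equation}\label{eq:defs}
V_I=|\cR(U^I)\cap I|,\qquad e_I=E\left(1-2^{-V_I}\right),\qquad
\gamma(\cR)=\max_I\Pr\{V_I\ge1\}.
\end{equation}
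We call $\gamma(\cR)$ the size of $\cR$. A procedure that strongly controls the
usual FWER at level $\gamma$ for independent $p$-values has size at most $\gamma$.

\subsection{Assumptions}

Guo and Romano (2015) work under the following conditions.

\medskip
\textbf{A.1} $G_i(p)\le p$ for all $p$, with equality when $\theta_i=0$.

\textbf{A.2} $G_i(p)\le(p/p')\,G_i(p')$ for $0\le p\le p'\le1$ with $p'>0$.

\textbf{A.3} $T_1,\ldots,T_n$ are independent.

\medskip\noindent
In place of A.1 and A.2 we use only a comparison with the point $1/2$.

\medskip
\textbf{A.2$'$} For each $i$ there is $\lambda_i\in[0,1]$ such that
$$G_i(p)\le\lambda_ip\ \text{ for } 0\le p\le1/2,\qquad
G_i(p)\ge\lambda_ip\ \text{ for } 1/2\le p\le1 .$$

Assumptions A.1--A.2 imply A.2$'$ with $\lambda_i=2G_i(1/2)$: take $p'=1/2$, and then
$p=1/2$, in A.2. In particular A.2$'$ holds for monotone likelihood ratio (MLR)
families, by Lemma 1 of Guo and Romano (2015). It is strictly weaker than
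A.1--A.2, because it is preserved when $P_i$ is moved part of the way towards $1/2$.
For example, it holds for a $z$-statistic computed with too large a standard
error, for which A.1 fails at $\theta_i=0$.

\section{Controlling directional errors under independence}

In this section, the \emph{worst-case} $\FW$ of a procedure is its supremum over
all joint distributions of $P_1,\ldots,P_n$ allowed by A.2$'$ and A.3. The
\emph{normal model} is the one with independent $T_i\sim N(\theta_i,1)$.

\subsection{Monotone procedures}

\begin{procedure}
(Directional version of a monotone procedure $\cR$) \rm
\begin{enumerate}
\item Compute $\cR(\check P)$.
\item For each $i\in\cR(\check P)$, declare $\theta_i>0$ if $p_i<1/2$, and
$\theta_i\le0$ if $p_i>1/2$.
\end{enumerate}
\end{procedure}

Two bounds are proved in the Appendix. First, under A.2$'$ and A.3,
\begin{equation}\label{eq:mix}
\FW\le\sum_{I\subseteq[n]}e_I\prod_{i\in I}\lambda_i\prod_{i\notin I}(1-\lambda_i),
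\end{equation}
with equality if each $P_i$ is uniform with probability $\lambda_i$ and equal to $1$
otherwise. Second, for $\gamma=\gamma(\cR)$ and nonempty $I$,
\begin{equation}\label{eq:half}
e_I\le\frac{\gamma}{2}+\left(\frac12-2^{-|I|}\right)\gamma^2 .
\end{equation}
The right side of (\ref{eq:mix}) is an average of the $e_I$, and each $e_I$ is
attained by taking $\lambda_i=1$ on $I$ and $\lambda_i=0$ elsewhere. Also
$e_I\ge\Pr\{V_I\ge1\}/2$. This gives the following result.

\begin{theorem}\label{thm:mono}
Let $\cR$ be any monotone procedure, and let $\gamma$ be its size. Under A.2$\,'$
and A.3, Procedure 1 has the following properties.
\begin{enumerate}
\item[\emph{(i)}] Its worst-case $\FW$ equals $\max_Ie_I$, and
$$\frac\gamma2\ \le\ \max_Ie_I\ \le\ \frac\gamma2+\left(\frac12-2^{-n}\right)\gamma^2 .$$
\item[\emph{(ii)}] It strongly controls the $\FW$ at level $\alpha$ if
$$\gamma\le\frac{\sqrt{1+8\alpha}-1}{2}=2\alpha-4\alpha^2+O(\alpha^3),$$
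and its worst-case $\FW$ exceeds $\alpha$ if $\gamma>2\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:normal}\rm
For stepwise procedures with positive critical values, and for the Hommel
procedure, $\max_Ie_I$ is also the supremum of the $\FW$ in the normal model. To
see this, set $\theta_i=0$ on $I$ and let $\theta_j\to\infty$ off $I$. With
probability tending to one, every $j\notin I$ has $P_j>1/2$ and $\check P_j$ below
the smallest critical value. Replacing these $\check P_j$ by $0$ changes no
decision, so $\FW\to e_I$.
\end{remark}

\begin{remark}\rm
Theorem \ref{thm:mono} covers adaptive procedures. For example, the adaptive
Bonferroni procedure (Finner and Gontscharuk, 2009; Guo, 2009) rejects when
$\check P_i\le\gamma/\{2(1+M)\}$, where $M=\#\{j:\check P_j>1/2\}$. It is monotone
and has size at most $\gamma$. Its one-sided cutoff is therefore close to
$\alpha/\{2(1+M)\}$, which is far above $b_n$ when $M$ is small compared with $n$.
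\end{remark}

\begin{remark}\rm
The first inequality in A.2$'$, with $\lambda_i=2G_i(1/2)$, is the conditional
validity assumed by Heller and Solari (2024). By itself it does not yield the
factor of two. Let each $P_i$ be uniform on $[0,1/2]$ or equal to $1$, with equal
probabilities. If $\Pr\{V_I\ge1\}=\gamma$ for all nonempty $I$, as for the
\v{S}id\'ak stepdown procedure, then $\FW=(1-2^{-n})\gamma$.
\end{remark}

\subsection{Exact Holm-type stepdown procedure}

For a stepdown procedure, $e_I$ depends only on $|I|$, so one may try to choose
the $n$ critical values to make $e_I=\alpha$ for all nonempty $I$. The $k$th of these
equations involves $k$ critical values. Nevertheless the system separates into
the scalar equations (\ref{eq:root}).

\begin{lemma}\label{lem:const}
For each $k\ge1$, equation (\ref{eq:root}) has exactly one root $c_k$. These roots
satisfy $\alpha=c_1>c_2>\cdots$ and $kc_k\to-\log(1-\alpha)$. Moreover, $c_k>b_k$ for
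all $k$, and $c_k>\alpha/k$ for all $k\ge3$.
\end{lemma}

\begin{procedure}
(Exact stepdown procedure) \rm
Apply to the one-sided $p$-values the stepdown procedure with critical values
$\alpha_i=c_{n-i+1}$, $i=1,\ldots,n$.
\end{procedure}

The $n$ smallest one-sided $p$-values are the $\check P_i/2$. Hence this is
Procedure 1 for the two-sided stepdown procedure with critical values
$2c_{n-i+1}$. For it,
\begin{equation}\label{eq:exact}
e_I=\alpha\qquad\text{for every nonempty } I\subseteq[n].
\end{equation}
Lemma \ref{lem:const}, identity (\ref{eq:exact}) and part (iii) below are proved in
the Appendix. Parts (i) and (ii) then follow from Theorem \ref{thm:mono} and
Remark \ref{rem:normal}.

\begin{theorem}\label{thm:down}
For every $n$ and every $0<\alpha<1/2$, Procedure 2 has the following properties.
\begin{enumerate}
\item[\emph{(i)}] Under A.2$\,'$ and A.3 it strongly controls the $\FW$ at level
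$\alpha$. The supremum of its $\FW$ is exactly $\alpha$, already in the normal model.
\item[\emph{(ii)}] Each of its critical values is strictly larger than the
corresponding value of the GR procedure, so it makes every declaration that the
GR procedure makes.
\item[\emph{(iii)}] In the normal model, let $\delta$ be any procedure, stepwise or
not and monotone or not, with $\FW\le\alpha$ for all $\theta$. If $\delta$ makes every
declaration that Procedure 2 makes, then the two coincide almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
By Lemma \ref{lem:const}, the failure of Holm's constants found by Guo and Romano
(2015, Example 1) is repaired by changing a single one of them: $\alpha/2$ should be
replaced by $c_2=(1+\alpha-\sqrt{1-\alpha+\alpha^2})/3$. For $\alpha=0.05$ the
constants are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$ & 1 & 2 & 3 & 5 & 10\\ \hline
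$b_k$ & .047619 & .024390 & .016393 & .009901 & .004975\\
$c_k$ & .050000 & .024680 & .016670 & .010103 & .005090
\end{tabular}
\end{center}
The gain is a few percent. Part (iii) shows that nothing can be added to it without
giving up some other declaration.
\end{remark}

\subsection{Hochberg-type and Hommel-type procedures}

At level $\gamma$, the Hochberg (1988) procedure is the stepup procedure with
critical values $\gamma/(n-i+1)$. The Simes test of $J\subseteq[n]$ rejects if, for
some $l$, the $l$th smallest $p$-value in $J$ is at most $l\gamma/|J|$. The Hommel
(1988) procedure rejects $i$ if the Simes test rejects every $J$ containing $i$.
It rejects every index that the Hochberg procedure rejects (Hommel, 1989).

\begin{procedure}
(Exact Hochberg-type or Hommel-type procedure) \rm
Use Procedure 1 with $\cR$ the Hochberg or the Hommel procedure at level
$\gamma=\sqrt{1+4\alpha}-1$.
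\end{procedure}

The Appendix shows that for either procedure, at any level $\gamma\le1/4$ and for
any $n\ge2$,
\begin{equation}\label{eq:hommel}
\max_Ie_I=\frac\gamma2+\frac{\gamma^2}{4}.
\end{equation}
The level in Procedure 3 makes the right side equal to $\alpha$.

\begin{theorem}\label{thm:up}
Let $n\ge2$ and $\alpha\le9/64$. Under A.2$\,'$ and A.3, Procedure 3 strongly controls
the $\FW$ at level $\alpha$. The supremum of its $\FW$ is exactly $\alpha$, already in
the normal model.
\end{theorem}

\begin{remark}\rm
For $\alpha=0.05$ the level is $\gamma\approx0.0954$. Formula (\ref{eq:hommel}) also
shows that the upper bound in Theorem \ref{thm:mono}(i) is attained for $n=2$, and
that for larger $n$ its quadratic term is within a factor of two of the best
possible.
\end{remark}

\section{Controlling directional errors under dependence}

Without independence, the GR procedure has to be changed.

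\begin{example}\rm
Let $n=2$ and $z_k=\Phi^{-1}(1-b_k)$. Take $\theta=(z_2-z_1,0)$ and $T_i=\theta_i+Z$,
with $Z$ standard normal. If $Z\ge z_1$, the GR procedure declares both parameters
positive. If $Z\le-z_2$, it declares both non-positive. In either case it errs, so
$\FW\ge b_1+b_2$, which is $0.072$ for $\alpha=0.05$. By continuity, control also
fails for bivariate normal statistics with correlation close to one. \qed
\end{example}

We replace all the earlier assumptions by a conditional one. Write
$p=(p_1,\ldots,p_n)$.

\medskip
\textbf{A.4} For each $i$ there are a statistic $S_i$ and a known function $g_i$
such that $p=g_i(p_i,S_i)$, where the $i$th coordinate of $g_i(u,s)$ is $u$. Given
$S_i$, the variable $P_i$ has a non-decreasing density on $(0,1)$.

\begin{lemma}\label{lem:cond}
Let $\Sigma$ be a known correlation matrix. Assumption A.4 holds in each of the
following cases.
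\begin{enumerate}
\item[\emph{(a)}] The $T_i$ are independent, with positive MLR densities, and
$S_i=(p_j)_{j\ne i}$.
\item[\emph{(b)}] $T\sim N(\theta,\Sigma)$.
\item[\emph{(c)}] $T=Y/s$, where $Y\sim N(\theta,\sigma^2\Sigma)$ and
$\nu s^2/\sigma^2\sim\chi^2_\nu$ are independent and $\sigma$ is unknown.
\end{enumerate}
\end{lemma}

Case (c) includes the $t$-statistics of any collection of coefficients or
contrasts in a normal linear model.

The next procedure combines the partitioning principle (Finner and Strassburger,
2002) with the conditional calibration that Fithian and Lei (2022) developed for
the false discovery rate, and uses their conditioning statistics. The weights
below are suggested by Guo and Romano's proof of their Theorem 2.

A vector $d\in\{-1,1\}^n$ stands for the statement that $\theta_j>0$ exactly when
$d_j=1$. Put $P_j^d=1-p_j$ if $d_j=1$ and $P_j^d=p_j$ otherwise, so that $P^d_j=P_j$
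for the true $d$. Let $Q_j^d=1-P_j^d$. Apply the stepdown procedure with critical
values $b_n,\ldots,b_1$ to $Q_1^d,\ldots,Q_n^d$, and let $A_d(p)$ be the set of indices
that it does not reject. Define $w_{id}(p)=1/|A_d(p)|$ if $i\in A_d(p)$, and
$w_{id}(p)=0$ otherwise.

\begin{procedure}
(Conditionally calibrated procedure) \rm
\begin{enumerate}
\item Discard $d$ if, for some $i$,
$$P_i^d\le t_{id}:=\alpha\int_0^1w_{id}\bigl(g_i(u,S_i)\bigr)\,du .$$
\item Declare $\theta_i>0$ if all remaining $d$ have $d_i=1$, and $\theta_i\le0$ if all
remaining $d$ have $d_i=-1$.
\end{enumerate}
\end{procedure}

Since $t_{id}\le\alpha<1/2$, a vector $d$ with all $P_j^d\ge1/2$ always remains. For the
true $d$, the Appendix shows that
\begin{equation}\label{eq:budget}
\Pr\{P_i\le t_{id}\}\le\alpha\,E\,w_{id}(p).
\end{equation}
A false declaration requires the true $d$ to be discarded, and $\sum_iw_{id}\le1$.
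Summing (\ref{eq:budget}) over $i$ therefore proves part (i) of the next theorem.
The other parts are proved in the Appendix.

\begin{theorem}\label{thm:dep}
Under A.4, Procedure 4 has the following properties.
\begin{enumerate}
\item[\emph{(i)}] It strongly controls the $\FW$ at level $\alpha$.
\item[\emph{(ii)}] When $S_i=(p_j)_{j\ne i}$ for all $i$, as in the independent case,
it coincides with the GR procedure.
\item[\emph{(iii)}] Whatever the dependence, it rejects every hypothesis whose
one-sided $p$-value is at most $\alpha/\{(1+\alpha)n\}$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
There is a conservative stepdown version that avoids listing the $2^n$ vectors $d$.
Suppose that signs have been declared on a set $D$, initially empty, and let $d$
agree with them. Let $m_D(p)$ be the value taken by $|A_d(p)|$ when $Q_j^d$ is
replaced by $1$ for all $j\notin D$. By monotonicity $|A_d(p)|\le m_D(p)$. Also
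$Q_i^d>b_1$ implies $i\in A_d(p)$. Hence, for $i\notin D$,
$$t_{id}\ \ge\ \alpha\int_{B}\frac{du}{m_D(g_i(u,S_i))},$$
where $B=(b_1,1)$ if $d_i=1$ and $B=(0,1-b_1)$ otherwise. Of the undeclared signs,
this bound involves only $d_i$. If $P_i^d$ does not exceed it, declare the sign
$-d_i$, add $i$ to $D$, and repeat. By induction, Procedure 4 makes all these
declarations. At most $n^2$ one-dimensional integrals are needed.
\end{remark}

\section{Concluding remarks}

Under independence, Theorem \ref{thm:mono} reduces control of the $\FW$ by a
monotone procedure to a calculation with uniform variables, and Theorems
\ref{thm:down} and \ref{thm:up} carry out that calculation for the standard stepwise
methods. Procedure 2 can replace the GR procedure whenever the latter is justified by
A.1--A.3. Its optimality concerns uniform improvement only; stepup and adaptive
procedures can do better at particular parameter values. We have not determined
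the best coefficient of $\gamma^2$ in Theorem \ref{thm:mono} for $n\ge3$. Theorem
\ref{thm:dep} needs the dependence to be known, and we make no optimality claim
for Procedure 4.

\section*{Appendix: Proofs}

\subsection*{A.1. Proof of (\ref{eq:mix})}

A false declaration occurs exactly when $P_i<1/2$ for some $i\in\cR(\check P)$. Let
$W_1,\ldots,W_n$ be independent $U(0,1)$ variables. By A.3 we may take
$P_i=\inf\{p:G_i(p)\ge W_i\}$, so that $P_i\le p$ if and only if $W_i\le G_i(p)$. Put
$P_i^*=\min(W_i/\lambda_i,1)$, with $P_i^*=1$ if $\lambda_i=0$. Assumption A.2$'$ gives
$G_i(1/2)=\lambda_i/2$, and there are two cases.

If $W_i\le\lambda_i/2$, then $P_i\le1/2$ and $W_i\le G_i(P_i)\le\lambda_iP_i$. Thus
$P_i^*\le P_i\le1/2$.

If $W_i>\lambda_i/2$, then $P_i$ and $P_i^*$ both exceed $1/2$. Moreover
$G_i(P_i^*)\ge W_i$, trivially if $P_i^*=1$ and by A.2$'$ otherwise. Thus
$1/2<P_i\le P_i^*$.

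In both cases the two-sided $p$-values satisfy $\check P_i^*\le\check P_i$, and
$P_i<1/2$ implies $P_i^*<1/2$. Since $\cR$ is monotone, a false declaration for $P$
implies one for $P^*$.

Now condition on $\{i:W_i<\lambda_i\}=I$, an event of probability
$\prod_{i\in I}\lambda_i\prod_{i\notin I}(1-\lambda_i)$. Then $P_i^*=1$ off $I$, and the
$P_i^*$ with $i\in I$ are independent and uniform. So $\check P^*$ is distributed as
$U^I$, and given $\check P^*$ the events $\{P_i^*<1/2\}$, $i\in I$, are independent with
probability $1/2$ each. The conditional probability of a false declaration for
$P^*$ is therefore $E(1-2^{-V_I})=e_I$. This proves (\ref{eq:mix}), with equality
when $P$ is distributed as $P^*$. \qed

\subsection*{A.2. Proof of (\ref{eq:half})}

Let $J$ be a uniformly distributed subset of $I$, independent of the $U_i$, and let
$J'=I\setminus J$. Consider the events
$$A=\{\cR(U^I)\cap J\ne\emptyset\},\qquad A'=\{\cR(U^I)\cap J'\ne\emptyset\}.$$
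Conditioning on the $U_i$ shows that $\Pr(A)=\Pr(A')=e_I$. The union of these
events is $\{V_I\ge1\}$, so
$$2e_I\le\gamma+\Pr(A\cap A').$$
Since $U^J\le U^I$, monotonicity gives $A\subseteq\{V_J\ge1\}$. Likewise
$A'\subseteq\{V_{J'}\ge1\}$. Given $J$, the variable $V_J$ is a function of
$(U_i)_{i\in J}$ and $V_{J'}$ is a function of $(U_i)_{i\in J'}$, so they are
independent. Hence $\Pr(A\cap A'\mid J)\le\gamma^2$. This conditional probability is
zero if $J$ or $J'$ is empty, which happens with probability $2^{1-|I|}$. Therefore
$2e_I\le\gamma+(1-2^{1-|I|})\gamma^2$. \qed

\subsection*{A.3. Proof of Lemma \ref{lem:const}}

The substitution $u=c/(1-c)$ is increasing and turns (\ref{eq:root}) into
$$f_k(u):=(1-u)^k-\alpha(-u)^k-(1-\alpha)=0,\qquad0<u<1 .$$
We have $f_k(0)=\alpha>0$ and $f_k(1)\le2\alpha-1<0$. On $[0,1]$, the function $f_k$ is
strictly decreasing for even $k$ and convex for odd $k$. So it has exactly one root
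$u_k$, and it is positive before that root and negative after it. Direct
substitution gives $c_1=\alpha$.

At $u=u_k$ we have $(1-u)^k=1-\alpha+\alpha(-u)^k$, and hence
$$-f_{k+1}(u)=u(1-u)^k-\alpha(1+u)(-u)^k=(1-\alpha)u-\alpha(-u)^k>0 .$$
Thus $u_{k+1}<u_k$. In particular $u_k^k\le u_1^k\to0$, so $(1-u_k)^k\to1-\alpha$. It
follows that $u_k\to0$ and $kc_k\to-\log(1-\alpha)$.

Next let $k\ge3$ and $u=\alpha/(k-\alpha)$, which corresponds to $c=\alpha/k$. Then
$1-u=(1-2\alpha/k)/(1-\alpha/k)$, and
$$\log\frac{(1-u)^k}{1-\alpha}
=\sum_{m\ge2}\frac{\alpha^m}{m}\left(1-\frac{2^m-1}{k^{m-1}}\right).$$
All terms are non-negative and those with $m\ge3$ are positive. This gives
$f_k(u)>0$ for odd $k$. For even $k\ge4$ the first term is at least $\alpha^2/8$, so
$f_k(u)\ge(1-\alpha)\alpha^2/8-\alpha(\alpha/3)^4>0$. Hence $c_k>\alpha/k>b_k$ for $k\ge3$.

Finally, $c_1=\alpha>b_1$. The value $b_2$ corresponds to $u=\alpha/2$, and
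$f_2(\alpha/2)=(1-\alpha)\alpha^2/4>0$, so $c_2>b_2$. \qed

\subsection*{A.4. Proof of (\ref{eq:exact})}

Let $|I|=k\ge1$. The $n-k$ zero coordinates of $U^I$ are rejected first. So $V_I$ is
the number of rejections when the stepdown procedure with critical values
$c_k,\ldots,c_1$ is applied to a uniform point of $[0,1/2]^k$.

Consider this procedure on the cube $[0,y]^k$, for any $y\ge c_1$. A given set $L$ of
$j$ coordinates is the unrejected set if and only if two conditions hold. The
coordinates outside $L$, in increasing order, must be at most $c_k,\ldots,c_{j+1}$
respectively, and all coordinates in $L$ must exceed $c_j$. The first condition
defines a subset of $[0,c_1]^{k-j}$, whose volume $v_{k,j}$ does not depend on $y$.
Set $v_{k,k}=1$, and read every zeroth power as $1$. Adding volumes gives
\begin{equation}\label{eq:poly}
y^k=\sum_{j=0}^k\binom kj v_{k,j}\,(y-c_j)^j .
\end{equation}
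(This is the classical expansion of $y^k$ associated with Gon\v{c}arov
polynomials.) The same decomposition with $y=1/2$ gives
$\Pr\{V_I=k-j\}=2^k\binom kjv_{k,j}(1/2-c_j)^j$. Consequently
$$E\,2^{-V_I}=\sum_{j=0}^k\binom kjv_{k,j}\,(1-2c_j)^j .$$
Substitute (\ref{eq:root}), which holds trivially for $j=0$:
$$E\,2^{-V_I}=(1-\alpha)\sum_{j=0}^k\binom kjv_{k,j}(1-c_j)^j
+\alpha\sum_{j=0}^k\binom kjv_{k,j}(-c_j)^j .$$
Both sides of (\ref{eq:poly}) are polynomials in $y$, so it holds for all real $y$.
Taking $y=1$ and $y=0$ shows that the two sums equal $1$ and $0$. Hence $e_I=\alpha$.
\qed

\subsection*{A.5. Proof of Theorem \ref{thm:down}(iii)}

As in the local analysis of Bohrer and Schervish (1980), we approach the origin
from every orthant. For $d\in\{-1,1\}^n$, let $B_d$ be the event that $\delta$ makes a
declaration which is false when $\theta=d$. Then $\Pr_{\epsilon d}(B_d)\le\alpha$ for all
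$\epsilon>0$. The normal law is continuous in its mean in total variation, so
$\Pr_0(B_d)\le\alpha$. If $N$ is the fraction of the $2^n$ vectors $d$ for which $B_d$
does not occur, it follows that $E_0N\ge1-\alpha$.

Let $R$ be the number of declarations of Procedure 2. They concern distinct
parameters, and $\delta$ makes all of them. So $N\le2^{-R}$, and $N\le2^{-R-1}$ whenever
$\delta$ makes a further declaration. But $E_02^{-R}=1-\alpha$, by (\ref{eq:exact}) with
$I=[n]$. A further declaration therefore has probability zero at $\theta=0$, and by
absolute continuity at every $\theta$. \qed

\subsection*{A.6. Proof of (\ref{eq:hommel})}

We use the formula $e_I=\sum_{r\ge1}2^{-r}\Pr\{V_I\ge r\}$ and the equality of Simes
(1986): for $m$ independent uniform variables and $0\le\beta\le1$, the probability that
the $l$th smallest is at most $l\beta/m$ for some $l$ equals $\beta$.

If $|I|=2$, both procedures have $\Pr\{V_I\ge1\}=\gamma$ and $\Pr\{V_I=2\}=\gamma^2$, so
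$e_I=\gamma/2+\gamma^2/4$. If $|I|=1$, then $e_I=\gamma/2$. It remains to bound $e_I$ for
$k=|I|\ge3$, and it suffices to do this for the Hommel procedure.

Let $U_{(1)}<\cdots<U_{(k)}$ be the ordered $U_i$, $i\in I$. If $V_I\ge r$, then $I$ still
contains a rejected index after the indices of its $r-1$ smallest values are
removed. The Simes test rejects this reduced set. In other words,
$$U_{(j)}\le t_j:=(j-r+1)\tau\quad\text{for some } j\ge r,
\qquad\text{where }\tau=\frac{\gamma}{k-r+1}.$$
Let $\pi_r$ be the probability of this event; in particular $\pi_1=\gamma$. The largest
such index equals $j$ exactly when $j$ of the variables are at most $t_j$ and the
others, in increasing order, exceed $t_j+\tau,\ldots,t_j+(k-j)\tau=\gamma$. By Simes's
equality on the interval $(t_j,1)$, this has probability
$$a_j=\binom kj\,t_j^{\,j}\,(1-t_j)^{k-j-1}(1-\gamma).$$
Define $t_j$ and $a_j$ by the same formulas for $0\le j<r$. Abel's identity
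$$\sum_{l=0}^k\binom klx(x+l\tau)^{l-1}(y-l\tau)^{k-l}=(x+y)^k,$$
with $x=1-\gamma$, $y=\gamma$ and $l=k-j$, gives $\sum_{j=0}^ka_j=1$. Thus
$\pi_r=1-\sum_{j<r}a_j$.

For $r=2$ this yields
$$\pi_2=1-(1-\gamma)\Bigl(1+\frac{\gamma}{k-1}\Bigr)^{k-1}
\le1-(1-\gamma)\Bigl(1+\gamma+\frac{k-2}{2(k-1)}\gamma^2\Bigr).$$
So $\pi_2\le(3\gamma^2+\gamma^3)/4$ for $k=3$, and $\pi_2\le(2\gamma^2+\gamma^3)/3$ for $k\ge4$.

For $r=3$, with $\tau=\gamma/(k-2)$, it yields
$$\pi_3=1-(1-\gamma)\left[(1+2\tau)^{k-1}-k\tau(1+\tau)^{k-2}\right].$$
For $1\le m\le k-1$, the coefficient of $\tau^m$ in the bracket is
$\binom{k-2}{m-1}\{2^m(k-1)/m-k\}$, which is non-negative. It equals $k-2$ for $m=1$
and $(k-2)^2$ for $m=2$. The bracket is therefore at least $1+\gamma+\gamma^2$, and
$\pi_3\le\gamma^3$.

Combining these bounds,
\begin{align*}
4(e_I-\gamma/2)&\le\pi_2+\pi_3/2\le3\gamma^2(1+\gamma)/4 &&\text{for } k=3,\\
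4(e_I-\gamma/2)&\le\pi_2+\pi_3\le\gamma^2(2+4\gamma)/3 &&\text{for } k\ge4 .
\end{align*}
Both right sides are at most $\gamma^2$ when $\gamma\le1/4$. \qed

\subsection*{A.7. Proof of Lemma \ref{lem:cond}}

(a) Here $S_i$ is independent of $p_i$. The density of $p_i$ at $u$ is the likelihood
ratio of $\theta_i$ to $0$, evaluated at $F_{i,0}^{-1}(1-u)$. By MLR it is
non-decreasing in $u$ if $\theta_i\le0$, when $P_i=p_i$. It is non-increasing in $u$ if
$\theta_i>0$, when $P_i=1-p_i$.

(b) Let $\Sigma_i$ be the $i$th column of $\Sigma$, and put $S_i=T-T_i\Sigma_i$. Then $S_i$ is
independent of $T_i$, and $T=S_i+T_i\Sigma_i$. The density of $P_i$ is as in (a).

(c) Put $M_i=Y_i^2+\nu s^2$ and $S_i=(Y-Y_i\Sigma_i,\,M_i)$. Since
$s=\{M_i/(\nu+T_i^2)\}^{1/2}$ and $Y_i=sT_i$, the pair $(T_i,S_i)$ determines $T$. The
vector $Y-Y_i\Sigma_i$ is independent of $(Y_i,s)$, so only the conditioning on $M_i$
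matters. When $\theta_i=0$, spherical symmetry makes $T_i$ independent of $M_i$, so $p_i$
is conditionally uniform. For general $\theta_i$, the conditional density of $p_i$ is
therefore proportional to the likelihood ratio $\exp(\theta_iY_i/\sigma^2)$. For fixed
$M_i$, the value $Y_i$ increases with $T_i$, and the conclusion follows as in (a).
\qed

\subsection*{A.8. Proof of (\ref{eq:budget}) and of Theorem \ref{thm:dep}(ii), (iii)}

For any $d$, the inequality $Q_i^d>b_1$ implies $w_{id}\ge1/n$. Hence
$t_{id}\ge\alpha(1-b_1)/n=\alpha/\{(1+\alpha)n\}$, which proves (iii).

Now let $d$ be the true sign vector, and condition on $S_i$. Then $t=t_{id}$ is a
constant in $(0,1)$. Write $w(v)\in[0,1]$ for the value of $w_{id}$ when $P_i=v$, so that
$t=\alpha\int_0^1w(v)\,dv$. The function $h(v)=1\{v\le t\}-\alpha w(v)$ has integral zero.
It is non-negative for $v\le t$ and non-positive for $v>t$. If $f$ is the
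non-decreasing conditional density of $P_i$, then
$$E\{h(P_i)\mid S_i\}=\int_0^1h(v)\{f(v)-f(t)\}\,dv\le0 .$$
Taking expectations gives (\ref{eq:budget}).

For (ii), let $m_{id}\ge1$ be the value of $|A_d|$ when $Q_i^d$ is replaced by $1$. With
the other coordinates fixed, $i\in A_d$ if and only if $Q_i^d>b_{m_{id}}$, and in that
case $|A_d|=m_{id}$. Since $\alpha(1-b_m)/m=b_m$, we obtain $t_{id}=b_{m_{id}}$.

Suppose the GR procedure makes $r$ declarations. Let $d$ contradict at least one of
them, and let the first one contradicted be made at step $l$, about $\theta_i$. The
$l-1$ earlier indices have $Q_j^d=\check P_j/2$ and pass the first $l-1$ steps, so
$m_{id}\le n-l+1$. Thus $P_i^d=\check P_i/2\le b_{n-l+1}\le t_{id}$, and $d$ is discarded.
Hence Procedure 4 makes all $r$ declarations.

Conversely, let $i$ be left undecided by the GR procedure. Take $d^0$ with
$P_j^{d^0}\ge1/2$ for all $j$, and let $d$ differ from $d^0$ only at $i$. Then $m_{id}=n-r$
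and $P_i^d=\check P_i/2>b_{n-r}=t_{id}$, while $P_j^d\ge1/2>t_{jd}$ for $j\ne i$. Both $d^0$
and $d$ remain, so Procedure 4 makes no declaration about $\theta_i$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Bauer, P., Hackl, P., Hommel, G. and Sonnemann, E. (1986). Multiple testing of
pairs of one-sided hypotheses. \emph{Metrika} 33, 121--127.
\item Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple
confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100,
71--81.
\item Bohrer, R. and Schervish, M. J. (1980). An optimal multiple decision rule for
signs of parameters. \emph{Proc. Natl. Acad. Sci. USA} 77, 52--56.
\item Finner, H. (1999). Stepwise multiple test procedures and control of directional
errors. \emph{Ann. Statist.} 27, 274--289.
\item Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate
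with plug-in estimator for the proportion of true null hypotheses. \emph{J. R.
Stat. Soc. B} 71, 1031--1048.
\item Finner, H. and Strassburger, K. (2002). The partitioning principle: a powerful
tool in multiple decision theory. \emph{Ann. Statist.} 30, 1194--1213.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate
control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\item Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under
dependence. \emph{Biometrika} 96, 1012--1018.
\item Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under
independence and some dependence. \emph{J. Statist. Plann. Inference} 163, 21--33.
arXiv:1602.02854.
\item Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. R.
Stat. Soc. B} 86, 650--670. arXiv:2301.01653.
\item Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of
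significance. \emph{Biometrika} 75, 800--802.
\item Hochberg, Y. and Posner, M. E. (1986). On optimal decision rules for signs of
parameters. \emph{Ann. Statist.} 14, 733--742.
\item Hommel, G. (1988). A stagewise rejective multiple test procedure based on a
modified Bonferroni test. \emph{Biometrika} 75, 383--386.
\item Hommel, G. (1989). A comparison of two modified Bonferroni procedures.
\emph{Biometrika} 76, 624--625.
\item Jones, L. V. and Tukey, J. W. (2000). A sensible formulation of the significance
test. \emph{Psychol. Methods} 5, 411--414.
\item Liu, W. (1997). Control of directional errors with step-up multiple tests.
\emph{Statist. Probab. Lett.} 31, 239--242.
\item Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test
procedures. \emph{Ann. Statist.} 8, 1342--1347.
\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of
significance. \emph{Biometrika} 73, 751--754.
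\end{list}

\end{document}
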